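# BOUNDED MIXED-INTEGER LINEAR VECTOR PROBLEMS: COMPLEXITY OF RECOGNIZING STABILITY IN THE DECISION SPACE AND IN THE SPACE OF ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

UDC 519.8

This article builds on Kozeratskaya's paper [1] and deals with the vector problems

$$(C,X):\ \text{"max"}\ \{Cx: x\in X\},\qquad X=Q\cap(\mathbf Z^q\times\mathbf R^{n-q}),\quad Q=\{x\in\mathbf R^n: Ax\le b\}, \tag{1}$$

where $C$ is an $L\times n$ matrix, all data are rational, and $Q$ is bounded. Only the criterion coefficients are perturbed.

In [1], stability is characterized both in the decision space and in the space of alternatives, and a mixed-integer example shows that the two properties differ. We ask how hard it is to recognize stability from the data $(A,b,C)$, and whether the answer depends on the space. With one criterion every problem is stable. For $L\ge2$ and an unrestricted number of variables we obtain the following classification, in which $\mathbf\Pi_k^{\rm p}$ are the classes of the polynomial hierarchy.

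| Variables | Space | $L=2$ | $L=3$ | $L\ge4$, fixed or not |
|---|---|---|---|---|
| continuous | either | polynomial | coNP-complete | coNP-complete |
| integer | either | $\mathbf\Pi_2^{\rm p}$-complete | $\mathbf\Pi_2^{\rm p}$-complete | $\mathbf\Pi_2^{\rm p}$-complete |
| mixed | alternatives | $\mathbf\Pi_2^{\rm p}$-complete | $\mathbf\Pi_2^{\rm p}$-complete | $\mathbf\Pi_3^{\rm p}$-complete |
| mixed | decisions | $\mathbf\Pi_2^{\rm p}$-complete | $\mathbf\Pi_3^{\rm p}$-complete | $\mathbf\Pi_3^{\rm p}$-complete |

Thus, unless the hierarchy collapses, adding continuous variables to an integer problem can make the question harder, and the two spaces differ in complexity exactly when there are three criteria. When $n$ is fixed, both kinds of stability can be recognized in polynomial time, for any number of criteria and constraints.

Sec. 1 fixes the notation and recalls the stability criteria. Sec. 2 describes the closure of the Pareto set by a covering condition on cones and bounds the number of cones needed. Sec. 3 derives the upper bounds in the table, and Sec. 4 proves the matching lower bounds. Sec. 5 gives the algorithm for fixed $n$.

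The closest earlier complexity results known to us concern a single given solution. Examples are tolerances in 0-1 programs [2] and the coNP-completeness of efficiency under all interval perturbations of a vector linear program [3]. For purely integer problems with $n$ and $L$ both fixed, the entire Pareto set can be encoded in polynomial time [4]. We know of no earlier classification for stability of the whole Pareto set.

**1.** Let $a_i$ and $c_l$ denote the rows of $A$ and $C$. A vector $y\in\mathbf R^L$ is *dominated* if $Cz\ge y$, $Cz\ne y$ for some $z\in X$, and *strictly dominated* if $Cz>y$ for some $z\in X$. The same terms apply to a point $x$ through $y=Cx$. The undominated points of $X$ form the efficient set $\Pi=\Pi(C,X)$. The points that are not strictly dominated form the weakly efficient set $P\supseteq\Pi$, which is closed. We write $O_\varepsilon$ for an $\varepsilon$-neighborhood.

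**Definition 1.** Problem (1) is *stable in the decision space* if, given $\varepsilon>0$, all matrices $C'$ sufficiently close to $C$ satisfy $\Pi(C',X)\subseteq O_\varepsilon\Pi$. It is *stable in the space of alternatives* if the same holds for the inclusion $C'\Pi(C',X)\subseteq O_\varepsilon(C\Pi)$. Problems with $X=\varnothing$ are counted as stable.

**Proposition 1** [1, Propositions 6 and 13]. For a nonempty compact set $X$, stability in the decision space is equivalent to $\operatorname{cl}\Pi=P$. Stability in the space of alternatives is equivalent to $\operatorname{cl}(C\Pi)=CP$.

By compactness, $\operatorname{cl}(C\Pi)=C\operatorname{cl}\Pi$.

The data are written in binary, and completeness refers to polynomial many-one reductions. For formulas $\varphi$ in 3-conjunctive normal form, satisfiability is NP-complete. Truth of $\forall\alpha\exists\gamma\,\varphi$ is $\mathbf\Pi_2^{\rm p}$-complete, and truth of $\exists\alpha\forall\beta\exists\gamma\,\varphi$ is $\mathbf\Sigma_3^{\rm p}$-complete [5]. Here $\alpha,\beta,\gamma$ are Boolean vectors.

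Call a set *short* if it is a Boolean combination of finitely many rational half-spaces, each of encoding length polynomial in the length of the input. The number of half-spaces is not restricted. The set $X$ is short, because the integer coordinates of its points have polynomial length.

**LEMMA 1.** Closures and coordinate projections of short sets are short. A nonempty short set contains a rational point of polynomial length.

**Proof.** A short set is a finite union of cells of a hyperplane arrangement. Each cell is the relative interior of a polyhedron defined by inequalities of polynomial length. A polyhedron has such a description if and only if it is generated by points and rays of polynomial length [6, Theorem 10.2]. The latter property survives projection, and projection commutes with taking the relative interior. This proves the first assertion.

The generators also give $r+1$ affinely independent points of polynomial length in the closure of an $r$-dimensional cell. Their barycenter lies in the cell. Q.E.D.

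In particular, $\Pi$, $P$, $\operatorname{cl}\Pi$ and $C^{-1}(\operatorname{cl}(C\Pi))$ are short.

**2.** For $x\in Q$ put $I(x)=\{i: a_ix=b_i\}$, and define

$$T_I=\{s\in\{0\}^q\times\mathbf R^{n-q}: a_is\le0,\ i\in I\},\qquad T(x)=T_{I(x)}.$$

For $x\in X$, this is the cone of feasible directions of $X$ at $x$.

For $y\in CX$ let $G(y)=\{z\in X: Cz\ge y\}$. The *type* of $z\in G(y)$ is the pair $(I,J)$, where $I=I(z)$ and $J=\{l: c_lz=y_l\}$. Let $D_{I,J}$ consist of those $d\in\mathbf R^L$ for which some $s\in T_I$ satisfies

$$c_ls\ge d_l\quad(l\in J),\qquad\text{and also } Cs\ne d\ \text{ if } J=\{1,\dots,L\}. \tag{2}$$

When $Cs\ge d$, the condition $Cs\neq d$ is the single inequality $\sum_l c_ls>\sum_l d_l$. Hence membership in $D_{I,J}$ can be tested by linear programming.

Each $D_{I,J}$ is a *lower cone*: it is preserved by multiplication by positive numbers and by decreasing coordinates. Moreover,

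$$I'\subseteq I,\ J'\subseteq J\ \Longrightarrow\ D_{I,J}\subseteq D_{I',J'}. \tag{3}$$

Write $D(z,y)=D_{I,J}$ when $z$ has type $(I,J)$. Let $D(y)$ be the union of the cones $D(z,y)$ over $z\in G(y)$. Let $D^+(y)$ be their union over those $z\in G(y)$ with $Cz\ne y$.

**LEMMA 2.** Let $y\in CX$ and $d\in\mathbf R^L$.

a) If $d\in D(y)$, then $y+\theta d$ is dominated for all small $\theta>0$.

b) Suppose that $z_\nu\in X$, $z_\nu\to z$, $\theta_\nu\downarrow0$ and $Cz_\nu\ge y+\theta_\nu d$. Then $z\in G(y)$. If $Cz\ne y$, or if $Cz_\nu\ne y+\theta_\nu d$ for all $\nu$, then $d\in D(z,y)$.

**Proof.** a) Take $z\in G(y)$ and $s$ as in (2). For small $\theta$ the point $z+\theta s$ is feasible and $C(z+\theta s)\ge y+\theta d$. The inequality is strict in each coordinate $l\notin J$. If there is no such coordinate, the two vectors differ because $Cs\ne d$.

b) Passing to the limit gives $z\in G(y)$. For large $\nu$ the integer coordinates of $z_\nu$ and $z$ agree. Then $s=(z_\nu-z)/\theta_\nu$ belongs to $T(z)$ and satisfies (2). Q.E.D.

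**Proposition 2.** Let $x\in X$ and $y=Cx$.

a) $x\notin\operatorname{cl}\Pi$ if and only if $CT(x)\subseteq D(y)$.

b) $y\notin\operatorname{cl}(C\Pi)$ if and only if $CT(x')\subseteq D(y)$ for all $x'\in X$ with $Cx'=y$. This equivalence remains true with $D^+(y)$ in place of $D(y)$.

**Proof.** a) Let $t\in T(x)$ and $Ct\notin D(y)$. The points $x+\theta t$ are feasible for small $\theta>0$. If they were dominated along a sequence $\theta_\nu\downarrow0$, compactness and Lemma 2b would give $Ct\in D(y)$. Hence $x\in\operatorname{cl}\Pi$.

Conversely, let $x\in\operatorname{cl}\Pi$. Since $\Pi$ is a finite union of relatively open polyhedra, there is a vector $t$, possibly zero, with $x+\theta t\in\Pi$ for $0<\theta\le1$. Then $t\in T(x)$, and $Ct\notin D(y)$ by Lemma 2a.

b) The first equivalence follows from a) and the equality $\operatorname{cl}(C\Pi)=C\operatorname{cl}\Pi$. Since $D^+(y)\subseteq D(y)$, it remains to show that $y\notin\operatorname{cl}(C\Pi)$ implies $Ct\in D^+(y)$ whenever $x'\in X$, $Cx'=y$ and $t\in T(x')$.

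Take small $\theta_\nu\downarrow0$, so that $y+\theta_\nu Ct\in CX$. Let $z_\nu$ maximize the sum of the criteria on $G(y+\theta_\nu Ct)$. Then $z_\nu\in\Pi$, and we may assume that $z_\nu\to z$. We have $Cz\in\operatorname{cl}(C\Pi)$, so $Cz\ne y$. Lemma 2b now gives $Ct\in D^+(y)$. Q.E.D.

Every cone in $D^+(y)$ leaves at least one criterion unconstrained. This is why the space of alternatives admits one more criterion before the complexity rises.

**Proposition 3.** Let $y\in CX$.

a) If $L=2$, then $D(y)$ is the union of at most three cones $D(z,y)$.

b) If $L=3$, then $D^+(y)$ is the union of at most nine cones $D(z,y)$.

c) For every $L$, the set $D(y)$ is the union of at most $2^q$ cones $D(z,y)$.

**Proof.** a) Consider any finite family of lower cones in the plane. The boundary of the square $[-1,1]^2$ consists of two paths from $(-1,-1)$ to $(1,1)$, each totally ordered by $\le$. A lower cone meets each path in an initial segment, so these intersections are nested. For each path choose a cone with the largest intersection. Add a cone containing the origin, if there is one. The chosen cones have the same union as the whole family.

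b) If $Cz\ne y$, some index $l$ lies outside $J$. Then $D(z,y)$ is the product of the $l$th coordinate axis and a planar lower cone. Apply the preceding argument separately for $l=1,2,3$.

c) By (3), it suffices to keep one point of each type that is minimal under inclusion among the types occurring in $G(y)$. Suppose that two kept points, of types $(I,J)$ and $(I',J')$, have integer coordinates congruent modulo 2. Their midpoint belongs to $G(y)$ and has type $(I\cap I',J\cap J')$. By minimality the two types coincide. Hence at most $2^q$ points are kept. Q.E.D.

The parity argument in c) is the one familiar from the Doignon–Bell–Scarf theorem; see [6, Sec. 16.5].

**3.** To treat both spaces together, put $F(x)=\{x\}$ for the decision space and $F(x)=\{x'\in X: Cx'=Cx\}$ for the space of alternatives. By Propositions 1 and 2, instability is equivalent to

$$\exists x\in P\quad\forall x'\in F(x)\ \ \forall t\in T(x')\quad\exists z\in G(Cx):\quad Ct\in D(z,Cx). \tag{4}$$

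Consider also the condition

$$\exists x\in P\ \ \exists z_1,\dots,z_\kappa\in G(Cx)\quad\forall x'\in F(x)\ \ \forall t\in T(x'):\quad Ct\in\bigcup_{j=1}^{\kappa}D(z_j,Cx). \tag{5}$$

It always implies (4). By Propositions 2 and 3, it is equivalent to (4) in each of the following cases:

1) $L=2$ and $\kappa=3$, in either space;

2) $L=3$ and $\kappa=9$, in the space of alternatives;

3) $L$ is arbitrary and $\kappa=2^q$, in either space.

**Proposition 4.** a) Stability of problem (1) in either space belongs to $\mathbf\Pi_3^{\rm p}$.

b) It belongs to $\mathbf\Pi_2^{\rm p}$ if $L=2$ or if $q$ is fixed. In the space of alternatives this also holds for $L=3$.

c) If $q=n$ or $q=0$, the two kinds of stability coincide. Recognition belongs to $\mathbf\Pi_2^{\rm p}$ for $q=n$ and to coNP for $q=0$. It takes polynomial time for $q=0$, $L=2$.

**Proof.** We first use Lemma 1 to restrict all quantifiers in (4) and (5) to rational vectors of polynomial length.

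The points $x$ witnessing instability form the short set $P\setminus\operatorname{cl}\Pi$ or $P\setminus C^{-1}(\operatorname{cl}(C\Pi))$. So $x$ may be taken of polynomial length. For such $x$, the points of $G(Cx)$ of any given type form a short set. Since $D(z,Cx)$ depends only on the type, the vectors $z$ and $z_j$ may also be restricted.

The pairs $(x',t)$ that violate (4) or (5) form a short set. Indeed, they are described by a Boolean combination of the condition $x'\in X$, inequalities of polynomial length, and the conditions $Ct\in D_{I,J}$. The last conditions define short sets with a common length bound. Finally, $x\in P$ says that the short set $\{z'\in X: Cz'>Cx\}$ is empty, which takes one universal quantifier.

All remaining conditions can be tested in polynomial time. Thus (4) is a $\mathbf\Sigma_3^{\rm p}$ condition, and (5) with constant $\kappa$ is a $\mathbf\Sigma_2^{\rm p}$ condition. This proves a) and b).

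The set $\Pi$ is finite for $q=n$ and is a union of faces of $Q$ for $q=0$. In both cases it is closed, and both criteria of Proposition 1 reduce to $\Pi=P$. Instability then means that some $x\in P$ is dominated by some $z\in X$. The points $x,z$ may be taken of polynomial length. The test $x\in P$ is in coNP, and for $q=0$ it is a linear program.

Let $q=0$ and $L=2$. Every point of $P$ maximizes a nonzero nonnegative combination of the criteria, and it is efficient if both weights are positive. Hence $\Pi=P$ exactly when each criterion is constant on the optimal face of the other. Linear programming decides this. Q.E.D.

**4.** Repeating a criterion changes neither $\Pi$, nor $P$, nor the validity of the conditions in Proposition 1. Each lower bound therefore extends to larger $L$.

We begin with continuous variables. The construction uses an exponentially long parametric path, as in [7], and hides an NP-hard search along it, an idea used for the simplex method in [8].

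**Proposition 5.** For $q=0$ and $L=3$, recognition of stability is coNP-hard.

**Proof.** Let $\varphi$ have $k$ variables, and put $K=2k-1$. For $x=(x_0,\dots,x_K)\in[0,1]^{K+1}$, represent the $j$th variable by $x_{2j-2}$ and its negation by $1-x_{2j-2}$. Let $f(x)$ be the minimum of the following affine functions: $1/2-x_{2j-1}$ for $j=1,\dots,k$, and, for each clause, the sum of its literals minus $3/4$. Then $-3/4\le f\le1/2$, and $f$ is 3-Lipschitz in the maximum norm.

Put $g(r)=\min\{2r,2-2r\}$. For $r\in[0,1]$ define $\bar x(r)$ by $\bar x_0=r$ and $\bar x_i=g(\bar x_{i-1})$. We claim that

$$\varphi\text{ is satisfiable}\iff f(\bar x(r))>0\ \text{ for some } r. \tag{6}$$

If $f(\bar x(r))>0$, each $\bar x_{2j-2}$ lies outside $[1/4,3/4]$. Each clause has a literal exceeding $1/4$, and therefore exceeding $3/4$. Rounding gives a satisfying assignment. Conversely, $g\circ g$ maps each of $(0,1/4)$ and $(3/4,1)$ onto $(0,1)$. Choosing preimages backwards, we can place every $\bar x_{2j-2}$ in the interval prescribed by a satisfying assignment. Then $f(\bar x(r))>0$.

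Define a polytope in the variables $(x,v,v',w)$ by

$$x\in[0,1]^{K+1},\quad x_i\le g(x_{i-1})\ \ (1\le i\le K),\quad -1\le v\le f(x),\quad v\le v'\le1,\quad 0\le w\le v'.$$

These conditions amount to polynomially many linear inequalities. The criteria are

$$h+x_0,\quad h-x_0,\quad h-w,\qquad\text{where}\quad h=\sum_{i=1}^K8^{-i}x_i+\delta(2v-v'),\quad\delta=16^{-K}/12.$$

For fixed $x$, the maximum of $2v-v'$ is attained only at $v=f(x)$, $v'=\max\{0,f(x)\}$. Its value $\psi(x)$ is 6-Lipschitz. Put

$$H(r)=\sum_{i=1}^K8^{-i}\bar x_i(r)+\delta\psi(\bar x(r)).$$

The Lipschitz constant of $H$ is at most $1/3+6\delta2^K<1$.

For a feasible point set $e_i=g(x_{i-1})-x_i\ge0$ and $\bar x=\bar x(x_0)$. Induction gives

$$|x_i-\bar x_i|\le\sum_{j\le i}2^{i-j}e_j,\qquad x_i-\bar x_i\le-e_i+\sum_{j<i}2^{i-j}e_j.$$

Consequently,

$$h-H(x_0)\le-\frac23\sum_j8^{-j}e_j+6\delta2^K\sum_je_j\le-\frac{8^{-K}}6\sum_je_j.$$

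Thus $h\le H(x_0)$, with equality exactly when $x=\bar x$, $v=f(\bar x)$ and $v'=\max\{0,f(\bar x)\}$.

A point with $h<H(x_0)$ is strictly dominated by the point with the same $x_0$, with $h=H(x_0)$ and with $w=0$. Now let $h=H(x_0)$. Suppose that another point, with values $\tilde h$ and $\tilde x_0$, is at least as good in the first two criteria. Then

$$H(\tilde x_0)\ge\tilde h\ge H(x_0)+|\tilde x_0-x_0|,$$

which forces $\tilde x_0=x_0$ and $\tilde h=h$. Therefore $P$ is given by $h=H(x_0)$, and $\Pi$ is its subset where $w=0$. These sets differ exactly when $f(\bar x(r))>0$ for some $r$. It remains to apply (6). Q.E.D.

Below, $\langle\alpha\rangle=\sum_i2^{i-1}\alpha_i$ for a 0-1 vector $\alpha$. The next two constructions use the variables of $\varphi$ and two further 0-1 variables $\xi,\eta$, subject to

$$\xi+\eta\le1,\qquad\text{the sum of the literals of each clause is at least }\xi. \tag{7}$$

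Thus $\xi=1$ is allowed exactly when $\varphi$ is satisfied. The feasible points with a common value of $\alpha$ will be called a *block*.

**Proposition 6.** For 0-1 problems with $L=2$, recognition of stability is $\mathbf\Pi_2^{\rm p}$-hard.

**Proof.** Given $\varphi(\alpha,\gamma)$, take the constraints (7) and the criteria $3\langle\alpha\rangle+2\xi+\eta$ and $-3\langle\alpha\rangle+2\xi$. Points of different blocks are incomparable. Up to translation, the criterion vectors of a block are $(0,0)$, $(1,0)$ and, if $\exists\gamma\,\varphi(\alpha,\gamma)$, also $(2,2)$.

If $(2,2)$ is present, it strictly dominates the other two vectors. Otherwise $(0,0)$ is weakly efficient but not efficient. Hence $\Pi=P$ if and only if $\forall\alpha\exists\gamma\,\varphi$. Q.E.D.

In the mixed-integer case, the closure operation supplies a third quantifier.

**Proposition 7.** From a formula $\varphi(\alpha,\beta,\gamma)$ one can construct in polynomial time a set $X$ of the form (1) and criteria $c_1,\dots,c_4$ with the following properties.

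a) The problem with criteria $c_1,c_2,c_3$ is always stable in the space of alternatives. It is unstable in the decision space if and only if $\exists\alpha\forall\beta\exists\gamma\,\varphi$.

b) The problem with all four criteria is unstable in the space of alternatives if and only if $\exists\alpha\forall\beta\exists\gamma\,\varphi$.

**Proof.** Let $\beta$ have $k$ coordinates. Put $N=2^k$, $M=3N+3$ and

$$B_\alpha=\{\langle\beta\rangle:\exists\gamma\ \varphi(\alpha,\beta,\gamma)\}\subseteq\{0,\dots,N-1\}.$$

Call a block *full* if $B_\alpha=\{0,\dots,N-1\}$. The quantified formula is true exactly when some block is full.

Add to (7) continuous variables $t_0,t_1,s,u_1,\dots,u_k$ with

$$0\le t_0\le1-\xi-\eta,\qquad 0\le s\le3Nt_0,\qquad 0\le t_1\le\xi,$$

$$0\le u_i\le\beta_i,\qquad t_1+\beta_i-1\le u_i\le t_1.$$

The second line is the standard linearization of $u_i=\beta_it_1$. Hence $u=\sum_i2^{i-1}u_i$ equals $\langle\beta\rangle t_1$. Define

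$$\begin{aligned}
c_1&=\eta-t_0-t_1,\\
c_2&=M\langle\alpha\rangle+t_0+s+5t_1+3u,\\
c_3&=-M\langle\alpha\rangle+(3N+1)t_0-s+(3N+2)t_1-3u,\\
c_4&=\xi+\eta.
\end{aligned}$$

a) Subtract $(0,M\langle\alpha\rangle,-M\langle\alpha\rangle)$ from the criterion vectors of a block. Its points are of three kinds.

(i) If $\xi=\eta=0$, the vector is $t(-1,w(r))$, where $w(r)=(1+r,\,3N+1-r)$. Here $t=t_0\in[0,1]$, $s=rt$ and $r\in[0,3N]$.

(ii) If $\xi=1$, the vector is $t(-1,w_j)$, where $w_j=(3j+5,\,3N+2-3j)$. Here $t=t_1\in[0,1]$ and $j=\langle\beta\rangle\in B_\alpha$.

(iii) If $\eta=1$, the vector is $(1,0,0)$.

The last two coordinates always lie in $[0,M-1]$. Points of different blocks are therefore incomparable, and their values of $c_2$ differ by at least 1. We may examine one block at a time.

Points of kind (iii) are efficient. Points with $t=0$ are dominated only by those of kind (iii), and not strictly, so they belong to $P\setminus\Pi$.

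Let $Y\subset(0,\infty)^2$ consist of all vectors $w(r)$ and $w_j$ of the block. For $t>0$, the vector $t(-1,w)$ is dominated, or strictly dominated, if and only if the same is true of $w$ within $Y$. Indeed, domination by $t'(-1,w')$ requires $0<t'\le t$ and $w'\ge(t/t')w$. This gives $w'\ge w$ and $w'\ne w$, with $w'>w$ in the strict case. For the converse take $t'=t$, or take $t'$ slightly smaller than $t$ in the strict case.

The coordinates of $w(r)$ sum to $3N+2$, and those of $w_j$ sum to $3N+7$. Hence all $w_j$ are efficient in $Y$, and no $w(r)$ dominates an element of $Y$. Furthermore,

$$w_j\ge w(r)\iff r\in[3j-1,3j+4],\qquad w_j>w(r)\iff r\in(3j-1,3j+4). \tag{8}$$

If $w(r)$ is weakly efficient but not efficient, then $r$ is an endpoint of one of these intervals with $j\in B_\alpha$, and is interior to none of them. Left endpoints are congruent to 2 modulo 3, and right endpoints to 1. So $0<r<3N$, and $r$ is not an endpoint of both sorts. All values sufficiently close to $r$ on one side therefore give efficient vectors.

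It follows that every weakly efficient point with $t>0$ belongs to $\operatorname{cl}\Pi$. So does every point of kind (ii) with $t=0$: keep its 0-1 coordinates fixed and let $t\downarrow0$.

There remain the points of kind (i) with $t=0$. If the block is not full, take $j\in\{0,\dots,N-1\}\setminus B_\alpha$. By (8), $w(3j+3/2)$ is efficient, and these points again belong to $\operatorname{cl}\Pi$. If the block is full, the intervals (8) cover $[0,3N]$, so none of its points of kind (i) is efficient. Every other feasible point differs from them in a 0-1 coordinate. We have proved that

$$P\setminus\operatorname{cl}\Pi=\{\text{points of kind (i) with } t=0\text{ in full blocks}\}. \tag{9}$$

Each point in (9) has the same criterion vector as a point of kind (ii) with $t=0$, which lies in $\operatorname{cl}\Pi$. Assertion a) now follows from Proposition 1.

b) Adding $c_4$ changes neither $\Pi$ nor $P$. In a), every dominating point has $c_4=1$ and every strictly dominated point has $c_4=0$, so both kinds of domination persist. No new strict domination can appear. A new domination requires two points with equal values of $c_1,c_2,c_3$ and different values of $c_4$. Such points have $t=0$ and were already dominated.

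Thus (9) still holds. If no block is full, the problem is stable in both spaces. Otherwise a point in (9) has $c_4=0$, whereas all efficient points of its block have $c_4=1$. Points of other blocks differ from it in $c_2$ by at least 1. Its criterion vector therefore lies outside $\operatorname{cl}(C\Pi)$. Q.E.D.

**COROLLARY 1.** The classification in the table holds.

**Proof.** Proposition 4 gives the upper bounds. Propositions 5–7 give the lower bounds, since integer problems are a special case of mixed-integer problems. Q.E.D.

**COROLLARY 2.** For problems (1) with $L=3$, it is $\mathbf\Sigma_3^{\rm p}$-complete to decide whether a problem is stable in the space of alternatives but unstable in the decision space.

**Proof.** By Proposition 4 this property is the conjunction of a $\mathbf\Pi_2^{\rm p}$ condition and a $\mathbf\Sigma_3^{\rm p}$ condition. Hardness is Proposition 7a. Q.E.D.

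**5.** We now fix the number of variables. Condition (4) has three alternating blocks of quantifiers, and integer linear systems with three such blocks are NP-hard even in fixed dimension [9]. We therefore work with (5).

As in [4], we use the following result of Barvinok and Woods [10, Theorems 1.7 and 2.6, Corollary 3.7]. Take a fixed number of rational polytopes of fixed dimension, and project their sets of integer points onto a common coordinate subspace. The cardinality of any set formed from these projections by unions, intersections and differences can be computed in polynomial time. We need a version that allows continuous variables.

**LEMMA 3.** Let $U$, $W_1$, $W_2$ be bounded sets given by systems of strict and nonstrict rational linear inequalities in a fixed number of variables. The variables are $u$ for $U$ and $(u,v)$ for $W_1,W_2$. Call a vector *admissible* if certain specified coordinates are integers. One can decide in polynomial time whether there is an admissible $u\in U$ such that $(u,v)\notin W_1\cup W_2$ for all admissible $v$.

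**Proof.** Remove the continuous coordinates of $v$ by Fourier–Motzkin elimination, and clear denominators. This takes polynomial time because the number of eliminated variables is fixed. Write $u=(u',u'')$, where $u'$ is the integer part and $u''\in\mathbf R^r$.

List the nonzero coefficient vectors $g$ of $u''$ in all inequalities, together with the unit vectors. Let $\Delta$ be the product of the absolute values of all nonzero $r\times r$ determinants formed from this list. There are polynomially many determinants, so $\Delta$ has polynomial length.

For integer $u'$ and $v$, every inequality involving $u''$ compares some $gu''$ with an integer. For fixed $u'$, the required vectors $u''$ therefore form a union of cells of the arrangement of all hyperplanes $gu''=m$, $m\in\mathbf Z$. These cells are relatively open polytopes whose vertices lie in $\Delta^{-1}\mathbf Z^r$, by Cramer's rule. Each cell contains the barycenter of at most $r+1$ of its vertices. We may thus require that

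$$(r+1)!\,\Delta\,u''\in\mathbf Z^r.$$

After rescaling, all variables are integers. Clear denominators again and replace each strict inequality by the equivalent nonstrict one. The result of [10] now applies. Q.E.D.

**Proposition 8.** For every fixed $n$, stability of problem (1) in each of the two spaces can be recognized in polynomial time. The numbers of criteria and constraints are part of the input.

**Proof.** We test (5) with $\kappa=2^q$. The polytope

$$R=\{u=(x,z_1,\dots,z_\kappa)\in Q^{\kappa+1}: Cz_j\ge Cx,\ j=1,\dots,\kappa\}$$

lies in a space of fixed dimension, so its faces can be listed in polynomial time. It suffices to look for a witness of (5) in the relative interior $U$ of each face. Here a vector $u$ is admissible if $x$ and all $z_j$ satisfy the integrality conditions of (1).

On $U$, each inequality defining $R$ is either always an equality or always strict. Hence $I(x)$ and the types $(I_j,J_j)$ of the points $z_j$ are constant there. Put $D_U=\bigcup_jD_{I_j,J_j}$.

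There are polynomially many sets $I$ of the form $I(x')$ with $x'\in Q$. Call such a set *covered* if $CT_I\subseteq D_U$. This can be tested in polynomial time. Substitute $d=Ct$ in the $\kappa$ systems (2) and eliminate $s$. Then test one point $t$ from each cell of the arrangement formed by the resulting inequalities and those defining $T_I$.

Define

$$W_1=\{(u,x')\in U\times Q: Cx'>Cx\}.$$

For admissible $u$, we have $x\in P$ exactly when $(u,x')\notin W_1$ for all $x'\in X$. In the decision space, the remaining requirement of (5) is that the constant set $I(x)$ be covered. If it is, apply Lemma 3 with $W_2=\varnothing$. Otherwise discard $U$.

In the space of alternatives, we must instead exclude every $x'\in X$ such that $Cx'=Cx$ and $I(x')$ is not covered. If $I(x')$ contains a covered set $I$, then $T(x')\subseteq T_I$, so $I(x')$ is itself covered. Therefore, for $x'\in Q$, the set $I(x')$ fails to be covered exactly when

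$$\sum_{i\in I}(b_i-a_ix')>0\qquad\text{for every covered } I. \tag{10}$$

This is a single system of polynomially many strict linear inequalities. Apply Lemma 3 with $W_1$ and

$$W_2=\{(u,x')\in U\times Q: Cx'=Cx,\ x'\text{ satisfies (10)}\}.$$

In either space, problem (1) is unstable if and only if one of these polynomially many tests succeeds. Q.E.D.
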